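\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\agn}{\mathrm{agn}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{A Generalized Likelihood Ratio Test That Is Near-Optimal at Every Attack Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A defense against adversarial perturbations is designed for a maximal attack budget, but the attack it faces may have any smaller strength. For binary Gaussian hypothesis testing under $\ell_\infty$ attacks, Puranik, Madhow and Pedarsani found the worst-case attack on the generalized likelihood ratio test (GLRT), argued that this test is asymptotically minimax, and observed in simulations that it beats the minimax rule under weaker attacks. In this paper, we determine how well one classifier can perform against all budgets at once. We propose a GLRT whose nuisance parameter is the scalar budget. In the binary problem, for every dimension, noise level and attack norm, its worst-case error is within a prescribed factor $1+\delta$ of minimax. At each smaller budget, every equally robust classifier has error at least $Q(\rho+2\delta)$ for an explicit $\rho$, and our test attains all these bounds simultaneously, up to a loss of $\sqrt{2\log\log\rho}+O(1)$ in $\rho$. This loss is necessary in general, with the same leading constant. In contrast, the original GLRT misses the minimax risk at low noise by a factor exponential in the number of weak coordinates. For any number of classes, we characterize the achievable error curves up to the same loss, and we find and attain the minimax risk at high SNR, including its exact constant.
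\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{mall} perturbations chosen by an adversary can defeat an otherwise accurate classifier~\cite{szegedy}, and protection against them often costs accuracy~\cite{tsipras}. A designer usually fixes a budget $\epsilon$ and optimizes against the strongest attack within it. The resulting minimax rule discards every feature that such an attack could destroy, even though these features are informative whenever the actual attack is weaker.

Puranik, Madhow and Pedarsani~\cite{puranik} addressed this problem in Gaussian hypothesis testing by estimating the perturbation together with the class, using the generalized likelihood ratio test (GLRT). Their main result concerns two classes and $\ell_\infty$ attacks: a fixed sign attack is the worst case for the GLRT, and under this attack the GLRT asymptotically performs like the minimax rule. The benefit under weaker attacks is shown by simulation, and there is no minimax benchmark for more than two classes. In this paper, we obtain a non-asymptotic form of this result which is near-optimal at every attack strength, and we extend it to any number of classes. This requires a change in the test, since the original GLRT provably lacks these properties.

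To illustrate, take equally likely means $\pm\bmu$, white noise of variance $\sigma^2$ and $\ell_\infty$ attacks. Let $g_s(x)=\sign(x)\max(0,|x|-s)$ act on each coordinate. The minimax risk is $Q(\|g_\epsilon(\bmu)\|/\sigma)$~\cite{bhagoji}. A classifier that nearly attains it must allow for a full attack on the competing class, even when the true class is attacked with a budget $\kappa<\epsilon$. By the Neyman--Pearson lemma, its error at budget $\kappa$ is then at least about $Q(\rho^*(\kappa))$, where
\[
\rho^*(\kappa)=\frac{\|g_{\epsilon+\kappa}(2\bmu)\|-\|g_\epsilon(\bmu)\|}{\sigma}.
\]
Each of these bounds corresponds to its own linear detector, with weights $g_{\epsilon+\kappa}(2\bmu)$. We show that a single classifier comes close to all of them. It searches over the one-parameter family of detectors $g_s(2\bmu)$, and the noise along this family is dominated by a one-dimensional Brownian motion. The cost of the search is therefore an iterated logarithm, whatever the dimension.

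\vspace*{0.2cm}
\noindent{\bf Contributions:}
\begin{itemize}
\item We propose the \emph{budget GLRT}. For any number of classes and any attack norm, it attains every family of error curves allowed by pairwise Neyman--Pearson bounds, up to an explicit loss that does not depend on the dimension (Proposition~\ref{prop:general}).
\item In the binary problem, it is within a factor $1+\delta$ of minimax at every SNR, and simultaneously near-optimal at all smaller budgets (Proposition~\ref{prop:binary}). Its loss of $\sqrt{2\log\log\rho}+O(1)$ cannot be improved in general beyond the $O(1)$ term (Proposition~\ref{prop:lil}). For $\ell_\infty$ attacks, the sign attack of~\cite{puranik} remains the worst case at every budget (Proposition~\ref{prop:attack}).
\item We show that the asymptotic equivalence in~\cite{puranik} holds for the error exponent, but not for the error probability. As $\sigma\to0$, the error of the original GLRT is $((1+\sqrt2)/2)^m$ times the minimax risk, where $m$ counts the weak coordinates (Observation~\ref{obs:glrt}).
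\item For any number of classes and any priors, we find the exact high-SNR asymptotics of the minimax risk, and show that the budget GLRT attains them (Proposition~\ref{prop:multi}).
\end{itemize}

\noindent{\bf Notation:}
Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. We write $\phi$ and $Q$ for the standard Gaussian density and upper tail. We use the following standard facts. The ratio $\phi(x)/Q(x)$ is increasing, exceeds $1/2$ at $x=-1/2$, and is asymptotic to $x$ as $x\to\infty$. For $x\ge0$ it is at most $1+x$, and $2Q(x)\le e^{-x^2/2}$. For fixed $c$, we have $Q(x-c/x)/Q(x)\to e^c$ as $x\to\infty$.

\section{Related Work}

For a single known budget, the minimax classifier for two equally likely Gaussian classes was found in~\cite{bhagoji}; see also~\cite{dan}. Unequal priors and three collinear means are studied in~\cite{dobriban}. For general multi-class problems, the optimal risk has been expressed through multimarginal optimal transport~\cite{trillos} and, for discrete data, through conflict hypergraphs~\cite{dai}. These formulations do not give an explicit risk or classifier for Gaussian classes.

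Work on the robustness-accuracy trade-off typically compares two budgets, $0$ and $\epsilon$. A conflict between them is exhibited in~\cite{tsipras,dobriban}. The clean error of the minimax rule is analyzed in~\cite{mousavi}, and a Pareto frontier over linear classifiers, for a distributional adversary, is computed in~\cite{mehrabi}. The work closest to ours is~\cite{puranik}, which evaluates one defense over the whole range of budgets. We take from it the model, the distinction between noise-aware and noise-agnostic attacks, the monotonicity argument for the worst-case attack, and the pairwise robust linear (PRL) classifier.

Several of our tools come from classical testing. The optimal test between two convex sets of Gaussian means is linear and is determined by a closest pair of points. Goldenshluger, Juditsky and Nemirovski~\cite{gjn} give the history of this fact and combine finitely many such tests with shifted thresholds. Tournaments of penalized pairwise tests appear in~\cite{birge}. Error exponents that depend on the unknown parameter, and modified GLRTs that attain them, are the subject of competitive testing~\cite{feder,levitan}; see also~\cite{tuncel}. Those results concern exponents in a fixed model, while our bounds hold at finite SNR and uniformly in the dimension. Iterated logarithms are a familiar price in sequential and adaptive testing~\cite{robbins,spokoiny}, and we use the usual peeling argument from that literature. Finally, \cite{wei} shows, for tests between cones, that coordinates carrying only noise can make the GLRT suboptimal. The same mechanism is at work in Observation~\ref{obs:glrt}.

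\section{GLRT-Based Defense over Attack Budgets}

Consider $M\ge2$ hypotheses with priors $\pi_j>0$:
\[
\cH_j:\ \mathbf X=\bmu_j+\be+\bN,\qquad j=0,\dots,M-1,
\]
where $\bN\sim\mathcal N(\mathbf 0,\sigma^2I_d)$. Let $\cB$ be the unit ball of an arbitrary norm, and let $h(\bw)=\max_{\be\in\cB}\bw^T\be$. An attack with budget $\kappa$ has $\be\in\kappa\cB$. The adversary knows the true class, while the defender knows only that $\kappa\in[0,\epsilon]$. Since the norm is arbitrary, whitening reduces any common nonsingular noise covariance to this model.

\vspace*{0.2cm}
\noindent{\bf Minimax formulation:}
A classifier is a Borel map $\hat\cH$ from $\mathbb R^d$ to the labels. Its errors against noise-aware and noise-agnostic adversaries are
\begin{align*}
P_j(\kappa)&=P\big(\exists\,\be\in\kappa\cB:\hat\cH(\bmu_j+\be+\bN)\ne j\big),\\
P_j^{\agn}(\kappa)&=\max_{\be\in\kappa\cB}P\big(\hat\cH(\bmu_j+\be+\bN)\ne j\big)\le P_j(\kappa).
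\end{align*}
The first event is a projection of a Borel set, and hence Lebesgue measurable. Put $R(\kappa)=\sum_j\pi_jP_j(\kappa)$, and define $R^{\agn}(\kappa)$ in the same way. The minimax risk is $R^*=\inf_{\hat\cH}R(\epsilon)$.

\vspace*{0.2cm}
\noindent{\bf Separation under attack:}
For $j\ne k$ and $s\in[0,2\epsilon]$, let $\bv_{jk}(s)$ be the point of smallest Euclidean norm in $\bmu_j-\bmu_k+s\cB$. For $\ell_\infty$ attacks it equals $g_s(\bmu_j-\bmu_k)$. Define
\[
D_{jk}(s)=\frac{\|\bv_{jk}(s)\|}{\sigma},\qquad r_*=\frac12\min_{j\ne k}D_{jk}(2\epsilon).
\]
We assume throughout that $r_*>0$, so that the classes can be distinguished in the absence of noise. Let $\bw_{jk}(s)=-\bw_{kj}(s)$ be the unit vector along $\bv_{jk}(s)$. Every $\bz\in\bmu_j-\bmu_k+s\cB$ satisfies $\bz^T\bv_{jk}(s)\ge\|\bv_{jk}(s)\|^2$, by convexity. It follows that
\begin{equation}\label{eq:dual}
\sigma D_{jk}(s)=\max_{\|\bw\|=1}\big[\bw^T(\bmu_j-\bmu_k)-s\,h(\bw)\big],
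\end{equation}
with the maximum attained at $\bw_{jk}(s)$. Since the sets are nested, it also follows that
\begin{equation}\label{eq:nested}
\bv_{jk}(s)^T\bv_{jk}(t)\ge\|\bv_{jk}(t)\|^2\qquad(s\le t).
\end{equation}
By \eqref{eq:dual}, $D_{jk}$ is convex, nonincreasing and continuous. By \eqref{eq:nested}, $\|\bv_{jk}(s)-\bv_{jk}(t)\|^2\le\sigma^2|D_{jk}(s)^2-D_{jk}(t)^2|$, so $\bv_{jk}$ is continuous too.

\vspace*{0.2cm}
\noindent{\bf Feasible profiles:}
Given $\kappa,\lambda\in[0,\epsilon]$, there are points $\bp\in\bmu_j+\kappa\cB$ and $\bq\in\bmu_k+\lambda\cB$ with $\bp-\bq=\bv_{jk}(\kappa+\lambda)$. We call them a \emph{closest pair}. The Neyman--Pearson lemma for the means $\bp$ and $\bq$, applied to the event $\{\hat\cH=j\}$, shows that every classifier satisfies
\begin{equation}\label{eq:np}
P_j^{\agn}(\kappa)\ge Q\big(D_{jk}(\kappa+\lambda)-Q^{-1}(P_k^{\agn}(\lambda))\big).
\end{equation}
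We say that continuous functions $\rho_j:[0,\epsilon]\to[r,\infty)$ form a \emph{feasible profile with floor} $r>0$ if
\begin{equation}\label{eq:feasible}
\rho_j(\kappa)+\rho_k(\lambda)\le D_{jk}(\kappa+\lambda)
\end{equation}
for all $j\ne k$ and all $\kappa,\lambda\in[0,\epsilon]$. By \eqref{eq:np}, if a classifier has $P^{\agn}_j(\epsilon)\le Q(r)$ for all $j$, then $\rho_j=Q^{-1}(P_j^{\agn})$ is such a profile. Continuity holds here because Gaussian probabilities are continuous in the mean. We now show that every feasible profile is nearly achievable.

\vspace*{0.2cm}
\noindent{\bf The budget GLRT:}
The GLRT of~\cite{puranik} compares classes $j$ and $k$ by maximizing their log-likelihood ratio over the perturbation of $j$ and minimizing it over the perturbation of $k$. We maximize and minimize only over the two budgets. With $\bw=\bw_{jk}(\kappa+\lambda)$, let
\[
L_{jk}(\bx;\kappa,\lambda)=\frac{\bw^T(2\bx-\bmu_j-\bmu_k)+(\kappa-\lambda)h(\bw)}{2\sigma}.
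\]
This is the log-likelihood ratio of a closest pair, divided by $D_{jk}(\kappa+\lambda)$. We have $L_{kj}(\bx;\lambda,\kappa)=-L_{jk}(\bx;\kappa,\lambda)$. For $\bx=\bmu_j+\be+\bN$ with $\be\in\kappa\cB$, equation \eqref{eq:dual} gives
\begin{equation}\label{eq:Lbound}
L_{jk}(\bx;\kappa,\lambda)\ge\tfrac12D_{jk}(\kappa+\lambda)-Z_{jk}(\kappa+\lambda),
\end{equation}
where $Z_{jk}(s)=-\bw_{jk}(s)^T\bN/\sigma$ is standard Gaussian.

Fix a feasible profile with floor $r$, a tolerance $\delta\in(0,1]$, and any \emph{fallback} classifier $f$. For $a\ge0$, define
\begin{align*}
\ell(a)&=\log\log(a+16),\\
\beta(a)&=\sqrt{r^2+2\ell(a)+6\log\ell(a)},\\
\psi(a)&=a/2-\beta(a).
\end{align*}
Since $\ell\ge1$ and $0<\ell'<1/44$, the derivative $\beta'=(1+3/\ell)\ell'/\beta$ lies in $(0,1/2)$. Define also the positive constants
\begin{align*}
K&=61(1+r)(r^2+8)\big(3+\log^+(1/r)\big),\\
\xi&=\frac{\log((M-1)K/\delta)}{\sqrt{r^2+2}},\qquad \eta=\xi+\beta(r)-r,
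\end{align*}
where $\log^+=\max(0,\log)$. The test statistics are
\begin{multline*}
S_{jk}(\bx)=\max_{\kappa\in[0,\epsilon]}\min_{\lambda\in[0,\epsilon]}\big[L_{jk}(\bx;\kappa,\lambda)\\
+\psi(\rho_j(\kappa))-\psi(\rho_k(\lambda))\big].
\end{multline*}
\emph{The budget GLRT outputs $j$ if $S_{jk}(\bx)>\eta$ for every $k\ne j$. If there is no such class, it outputs $f(\bx)$.} Because a max-min is at most the corresponding min-max,
\begin{equation}\label{eq:anti}
S_{jk}(\bx)+S_{kj}(\bx)\le0,
\end{equation}
so at most one class qualifies. The loss of the test relative to its profile is
\[
\Lambda(a)=\beta(a)+\beta(r)-2r+2\xi,\qquad a\ge r.
\]

\begin{proposition}\label{prop:general}
Let $P_j^f$ denote the noise-aware errors of the fallback. For every $j$ and every $\kappa\in[0,\epsilon]$, the budget GLRT satisfies
\begin{equation}\label{eq:safe}
P_j(\kappa)\le P_j^f(\kappa)+\delta Q(r).
\end{equation}
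If $a=\rho_j(\kappa)$ satisfies $a-\Lambda(a)\ge r$, then also
\begin{equation}\label{eq:gain}
P_j(\kappa)\le\delta\,Q\big(a-\Lambda(a)\big).
\end{equation}
\end{proposition}

The proof rests on the following dimension-free bound, which is established in Appendix~\ref{app:crossing}.

\begin{observation}\label{obs:crossing}
For $j\ne k$ and $a\ge r$, let
\[
F_{jk}(a)=\sup\big[Z_{jk}(s)-\beta(D_{jk}(s)-a)\big],
\]
where the supremum is over all $s\in[0,2\epsilon]$ with $D_{jk}(s)\ge a+r$. Then, for all $u\ge0$,
\[
P\big(F_{jk}(a)\ge\xi+u\big)\le\frac{\delta}{M-1}Q(r+u).
\]
\end{observation}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:general}]
Let $a=\rho_j(\kappa)$ and $\bx=\bmu_j+\be+\bN$, where $\be\in\kappa\cB$ may depend on $\bN$. For $k\ne j$ and $\lambda\in[0,\epsilon]$, write $D=D_{jk}(\kappa+\lambda)$ and $b=\rho_k(\lambda)$. Feasibility gives $D-a\ge b\ge r$. Since $\beta'<1/2$,
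\begin{align*}
\tfrac D2+\psi(a)-\psi(b)&=a-\beta(a)+\beta(b)+\tfrac{D-a-b}{2}\\
&\ge a-\beta(a)+\beta(D-a).
\end{align*}
Choosing the true budget $\kappa$ in the outer maximum and using \eqref{eq:Lbound}, we obtain
\begin{equation}\label{eq:Sbound}
S_{jk}(\bx)\ge a-\beta(a)-F_{jk}(a).
\end{equation}
The right side does not involve $\be$.

Suppose that the decision at $\bx$ is wrong. Then either $f(\bx)\ne j$, or $S_{kj}(\bx)>\eta$ for some $k\ne j$. In the latter case, \eqref{eq:anti} and \eqref{eq:Sbound} give
\[
F_{jk}(a)>a-\beta(a)+\eta\ge r-\beta(r)+\eta=\xi.
\]
Observation~\ref{obs:crossing} with $u=0$ and a union bound over $k$ prove \eqref{eq:safe}.

A wrong decision also requires $S_{jk}(\bx)\le\eta$ for some $k\ne j$. By \eqref{eq:Sbound}, this implies
\[
F_{jk}(a)\ge a-\beta(a)-\eta=\xi+\big(a-\Lambda(a)-r\big).
\]
Observation~\ref{obs:crossing} with $u=a-\Lambda(a)-r$ and a union bound prove \eqref{eq:gain}.
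\end{IEEEproof}

One possible fallback is the PRL classifier of~\cite{puranik}. It outputs the class $j$ with $L_{jk}(\bx;\epsilon,\epsilon)>0$ for all $k\ne j$; we let it output $0$ if there is none. By \eqref{eq:Lbound} its errors are at most $(M-1)Q(r_*)$, and feasibility forces $r\le r_*$. With this fallback, Proposition~\ref{prop:general} gives
\[
P_j(\kappa)\le M\,Q\big(\rho_j(\kappa)-\Lambda(\rho_j(\kappa))\big)\quad\text{for all }j,\kappa.
\]
Thus \eqref{eq:feasible} is necessary even against noise-agnostic attacks, and it is sufficient, up to $\Lambda$ and the factor $M$, even against noise-aware attacks.

\vspace*{0.2cm}
\noindent{\bf Size of the loss:}
The function $\Lambda$ depends only on $r$, $\delta$ and $M$. When these are fixed,
\begin{equation}\label{eq:lil}
\Lambda(a)=\sqrt{2\log\log a}+O(1)\qquad(a\to\infty).
\end{equation}
We also have $\Lambda(a)\le8\ell(a)/r+2\xi$. Hence, for fixed $M$, $\delta=1/r$ and $r\to\infty$,
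\begin{equation}\label{eq:small}
\Lambda(a)=O\Big(\frac{\log r+\log\log a}{r}\Big)=o(a),
\end{equation}
uniformly in $a\ge r$.

\section{Binary Gaussian Hypothesis Testing}

Let $M=2$ with equal priors, and write $D=D_{01}$. The minimax risk is $R^*=Q(r_*)$, and it is attained by the linear rule that decides $\cH_0$ when $L_{01}(\bx;\epsilon,\epsilon)>0$~\cite{bhagoji}. We use this rule as the fallback, and give both classes the profile
\[
\rho^*(\kappa)=D(\epsilon+\kappa)-r_*,
\]
with floor $r=r_*$. The points $\epsilon+\kappa$ and $\epsilon+\lambda$ lie in the interval $[\kappa+\lambda,2\epsilon]$ and have the same sum as its endpoints. Convexity therefore gives
\begin{equation}\label{eq:convex}
D(\epsilon+\kappa)+D(\epsilon+\lambda)\le D(\kappa+\lambda)+D(2\epsilon),
\end{equation}
which says exactly that $\rho^*$ is feasible.

\subsection{Near-optimality at every budget}

The following is our main result for the problem of~\cite{puranik}.

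\begin{proposition}\label{prop:binary}
Let $0<\delta\le1/4$. For every dimension, noise level, attack norm and pair of means with $r_*>0$:
\begin{enumerate}
\item[(a)] The budget GLRT satisfies, for all $\kappa\in[0,\epsilon]$,
\[
R(\kappa)\le(1+\delta)\,Q\big(\max\{r_*,\ \rho^*(\kappa)-\Lambda(\rho^*(\kappa))\}\big).
\]
In particular, $R(\epsilon)\le(1+\delta)R^*$.
\item[(b)] Every classifier with $R^{\agn}(\epsilon)\le(1+\delta)R^*$ satisfies, for all $\kappa\in[0,\epsilon]$,
\[
R^{\agn}(\kappa)\ge Q\big(\rho^*(\kappa)+2\delta\big).
\]
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
For (a), use \eqref{eq:gain} when it applies. Otherwise use \eqref{eq:safe} with $P_j^f(\kappa)\le Q(r_*)$.

For (b), put $c=D(\epsilon+\kappa)$ and $T(\alpha)=Q(c-Q^{-1}(\alpha))$. The derivative $T'(\alpha)=-\exp(cQ^{-1}(\alpha)-c^2/2)$ is negative and increasing, so $T$ is decreasing and convex. Apply \eqref{eq:np} with $\lambda=\epsilon$ to both classes and average. Jensen's inequality gives $R^{\agn}(\kappa)\ge T(R^{\agn}(\epsilon))$. Since $\phi/Q>1/2$ on $[r_*-2\delta,r_*]$,
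\[
Q(r_*-2\delta)\ge e^{\delta}Q(r_*)\ge R^{\agn}(\epsilon).
\]
Thus $R^{\agn}(\kappa)\ge T(Q(r_*-2\delta))=Q(c-r_*+2\delta)$.
\end{IEEEproof}

\vspace*{0.2cm}
\noindent{\bf High SNR limit:}
Take any sequence of problems with $r_*\to\infty$, and let $\delta=1/r_*$. The dimension may grow at any rate. By \eqref{eq:small}, the budget GLRT satisfies
\begin{equation}\label{eq:limit}
\frac{R(\epsilon)}{R^*}\to1,\qquad\frac{-\log R(\kappa)}{\rho^*(\kappa)^2/2}\to1,
\end{equation}
uniformly in $\kappa$. By part (b), no classifier with the first property has a better exponent at any budget. If $\rho^*(0)=O(r_*)$, the bounds in (a) and (b) differ by a factor that is only polynomial in $r_*$.

\subsection{Exactness of the iterated logarithm}

The lower bounds in Proposition~\ref{prop:binary}(b) cannot all be met with a bounded loss. The next result matches \eqref{eq:lil} up to an additive constant, even if the robustness requirement is greatly relaxed.

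\begin{proposition}\label{prop:lil}
Let $r>0$, $\alpha\in(0,1)$ and $A\ge3$. There is a binary problem with $\ell_\infty$ attacks and $r_*=r$ in which every classifier with $R^{\agn}(\epsilon)\le\alpha$ satisfies
\[
R^{\agn}(\kappa)\ge Q\Big(\rho^*(\kappa)-\sqrt{2\log\log\rho^*(\kappa)}+r+1\Big)
\]
at some budget $\kappa$ with $\rho^*(\kappa)\ge A$.
\end{proposition}

The proof, given in Appendix~\ref{app:lil}, uses a template for which many budgets have nearly orthogonal detectors.

\subsection{Worst-case attack for the budget GLRT}

The description of the worst-case attack in~\cite[Proposition~2]{puranik} carries over to our test.

\begin{proposition}\label{prop:attack}
For $\ell_\infty$ attacks and every $\kappa\in[0,\epsilon]$, the perturbation $\be^*=-\kappa\sign(\bmu_0-\bmu_1)$ is a worst-case attack on the budget GLRT under $\cH_0$, and $-\be^*$ is one under $\cH_1$. This holds for both noise-aware and noise-agnostic adversaries, so $P_j(\kappa)=P_j^{\agn}(\kappa)$.
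\end{proposition}

\begin{IEEEproof}
Every nonzero coordinate of $\bw_{01}(s)$ has the sign of the corresponding coordinate of $\bmu_0-\bmu_1$. Hence $\be^*$ minimizes $\bw_{01}(s)^T\be$ over $\kappa\cB$ for all $s$ at once. For each noise realization, it therefore minimizes $S_{01}$ and $L_{01}(\cdot\,;\epsilon,\epsilon)$, and maximizes $S_{10}$. The test decides $\cH_0$ exactly when $S_{01}>\eta$, or when both $S_{10}\le\eta$ and $L_{01}(\cdot\,;\epsilon,\epsilon)>0$. If it does so under $\be^*$, it does so under every $\be\in\kappa\cB$. Likewise, $-\be^*$ is extremal in the opposite direction, so if any $\be\in\kappa\cB$ produces the decision $\cH_0$, then $-\be^*$ does.
\end{IEEEproof}

\section{Binary Examples and Discussion}

We now compare with the original GLRT, for means $\pm\bmu$ and $\ell_\infty$ attacks. That test selects the smaller of the costs $C_0=\|g_\epsilon(\bx-\bmu)\|^2$ and $C_1=\|g_\epsilon(\bx+\bmu)\|^2$. Call coordinate $i$ \emph{strong} if $|\mu_i|>\epsilon$, and \emph{weak} if $0<|\mu_i|<\epsilon$.

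\begin{observation}\label{obs:glrt}
The original GLRT has the following behavior.
\begin{enumerate}
\item[(a)] If there are $m$ weak coordinates and none with $|\mu_i|=\epsilon$, then
\[
\lim_{\sigma\to0}\frac{R(\epsilon)}{R^*}=\Big(\frac{1+\sqrt2}{2}\Big)^m.
\]
\item[(b)] Fix $\sigma$ and $0<\mu_{\rm w}<\epsilon<\mu_{\rm s}$. Let a fraction $p$ of the coordinates equal $\mu_{\rm s}$ and the rest $\mu_{\rm w}$. For every sufficiently small $p>0$, we have $R(\epsilon)\to1$ as $d\to\infty$, although $R^*\to0$.
\item[(c)] If $g_{\epsilon+\kappa}(2\bmu)$ is not parallel to $g_\epsilon(\bmu)$, then
\[
\limsup_{\sigma\to0}\frac{-\log R(\kappa)}{\rho^*(\kappa)^2/2}<1.
\]
The same holds for the minimax linear rule.
\end{enumerate}
\end{observation}

The proof is in Appendix~\ref{app:glrt}. Parts (a) and (c) show that both limits in \eqref{eq:limit} fail in general for the original GLRT. Part (b) shows that the exponential decay of its error in $d$, stated in~\cite[Sec.~IV-A]{puranik}, needs a condition on the noise level. In the same problem, the error of the budget GLRT is asymptotic to $R^*$.

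Consider the example of~\cite{puranik} with $\epsilon=1$, $d=20$, $p=0.1$, $\mu_{\rm s}=1.1$ and $\mu_{\rm w}=0.9$. Here $m=18$, so at low noise the worst-case error of the original GLRT is about $29.6$ times the minimax risk. The error exponents $\lim_{\sigma\to0}-(\sigma^2/d)\log R(\kappa)$ are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $\kappa=0$ & $\kappa=0.5$ & $\kappa=1$\\
\hline
Minimax linear & $0.0605$ & $0.018$ & $0.0005$\\
Original GLRT & $\le0.289$ & $\le0.049$ & $0.0005$\\
Budget GLRT & $0.334$ & $0.054$ & $0.0005$\\
\hline
\end{tabular}
\end{center}
The last row is \eqref{eq:limit}, rounded. The two upper bounds use the points whose strong and weak coordinates equal $(-0.6,1/3)$ and $(-0.1,1/6)$, respectively. Both points lie on the boundary of the open set $\{C_1<C_0\}$.

\section{Multi-class Hypothesis Testing}

Proposition~\ref{prop:general} already applies to any $M$. For instance, \eqref{eq:convex} applied to each pair shows that
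\[
\rho_j(\kappa)=\min_{k\ne j}\big[D_{jk}(\epsilon+\kappa)-\tfrac12D_{jk}(2\epsilon)\big]
\]
is feasible with floor $r_*$. To make the test asymptotically minimax, we need to find $R^*$ and a fallback that attains it.

In this section, \emph{high SNR} refers to either of two limits with fixed priors. In the first, $\sigma\to0$ with everything else fixed. In the second, attacks are $\ell_\infty$, $\sigma$ is fixed, and every coordinate of the means is repeated $n\to\infty$ times. Write $\bw_{jk}=\bw_{jk}(2\epsilon)$. In both limits $r_*\to\infty$, while the ratios $D_{jk}(2\epsilon)/r_*$ and the inner products among the $\bw_{jk}$ stay fixed.

\subsection{Minimax risk at high SNR}

Call the ordered pair $(j,k)$ \emph{critical} if $D_{jk}(2\epsilon)=2r_*$. Let $\mathcal W$ be the set of distinct vectors $\bw_{jk}$ over critical pairs. With one variable $\alpha_{j,\bw}\ge0$ for each class $j$ and each $\bw\in\mathcal W$, define
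\begin{equation}\label{eq:gamma}
\begin{gathered}
\Gamma=\min\sum_j\pi_j\sum_{\bw\in\mathcal W}\alpha_{j,\bw}\quad\text{subject to}\\
\alpha_{j,\bw_{jk}}\,\alpha_{k,\bw_{kj}}\ge1\quad\text{for all critical }(j,k).
\end{gathered}
\end{equation}
The minimum is attained and positive. The variables are indexed by directions because competitors that lie in the same direction are reached by the same noise realizations.

\vspace*{0.2cm}
\noindent{\bf Biased PRL classifier:}
Take a minimizer of \eqref{eq:gamma}. Set
\[
\tau_{jk}=\frac1{2r_*}\log\frac{\alpha_{j,\bw_{jk}}}{\alpha_{k,\bw_{kj}}}
\]
for critical pairs, and $\tau_{jk}=0$ otherwise. The biased PRL classifier outputs $j$ if $L_{jk}(\bx;\epsilon,\epsilon)>\tau_{jk}$ for all $k\ne j$, and outputs $0$ if there is no such class. Since $\tau_{kj}=-\tau_{jk}$, at most one class qualifies.

\begin{proposition}\label{prop:multi}
At high SNR,
\[
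R^*=(\Gamma+o(1))\,Q(r_*).
\]
For any feasible profile with floor $r_*$, the budget GLRT with $\delta=1/r_*$ and the biased PRL fallback satisfies $R(\epsilon)/R^*\to1$ and, uniformly in $j$ and $\kappa$,
\[
P_j(\kappa)\le\exp\big(-(1-o(1))\rho_j(\kappa)^2/2\big).
\]
\end{proposition}

\begin{IEEEproof}
The bound $R^*\ge(\Gamma-o(1))Q(r_*)$ is proved in Appendix~\ref{app:multi}. For the upper bound, consider the biased PRL classifier under $\cH_j$. For a critical pair with $\bw_{jk}=\bw$, the constraint in \eqref{eq:gamma} gives $\tau_{jk}\le(\log\alpha_{j,\bw})/r_*$. By \eqref{eq:Lbound}, an attack can make the comparison with $k$ fail only if
\[
-\bw^T\bN/\sigma\ge r_*-(\log\alpha_{j,\bw})/r_*.
\]
This event depends on $k$ only through $\bw$, and has probability $(\alpha_{j,\bw}+o(1))Q(r_*)$. A noncritical pair contributes at most $Q(D_{jk}(2\epsilon)/2)=o(Q(r_*))$. A union bound shows that the fallback has risk at most $(\Gamma+o(1))Q(r_*)$. By \eqref{eq:safe}, so does the budget GLRT.

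For the last claim, let $a=\rho_j(\kappa)$. If $a-\Lambda(a)\ge r_*$, use \eqref{eq:gain} and \eqref{eq:small}. Otherwise $r_*\ge(1-o(1))a$ by \eqref{eq:small}, and $P_j(\kappa)\le P_j(\epsilon)=O(Q(r_*))$.
\end{IEEEproof}

Suppose that, for every class, its critical competitors lie in distinct directions. Then \eqref{eq:gamma} separates over pairs, and $\Gamma$ is the sum of $2\sqrt{\pi_j\pi_k}$ over unordered critical pairs. With equal priors all the biases vanish, so the PRL classifier, proposed in~\cite{puranik} as a heuristic, is asymptotically minimax in this case.

\subsection{Ternary classification examples}

Take equal priors and $\ell_\infty$ attacks with $\epsilon=1$. The planar example of~\cite{puranik} has $\bmu_0=[0,0]$, $\bmu_1=[2.5,0.25]$ and $\bmu_2=[-1.75,-2.25]$. Only classes $0$ and $2$ form a critical pair, with $\bv_{02}(2)=[0,0.25]$. Hence $R^*\sim\frac23Q(1/(8\sigma))$ as $\sigma\to0$.

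Directions can coincide because $g_{2\epsilon}$ erases small differences. For $\bmu_0=[0,0]$, $\bmu_1=[3,1.9]$ and $\bmu_2=[3,-1.9]$, we have $\bv_{01}(2)=\bv_{02}(2)=[-1,0]$ and $\bv_{12}(2)=[0,1.8]$. Then
\[
\Gamma=\tfrac13\min_{\alpha>0}(\alpha+2/\alpha)=\tfrac{2\sqrt2}{3}<1.
\]
The unbiased PRL classifier has risk asymptotic to $Q(r_*)$ here, so biases can be necessary even with equal priors.

\section{Conclusion}

A defense need not choose in advance which attack strength to be good against. In binary Gaussian testing, a GLRT over the attack budget is arbitrarily close to minimax and, up to an unavoidable iterated logarithm, as accurate at every smaller budget as any equally robust classifier. For several classes, the same test nearly attains every feasible profile and is minimax at high SNR.

We have not optimized the constants in $\Lambda$, which exceeds $10$ when $r=1$. The gains under weaker attacks are therefore certified only when $\rho^*(\kappa)$ is large, and sharper thresholds would be useful in practice. Our results also leave open an explicit multi-class minimax rule at finite SNR, and the extension to non-Gaussian noise.

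\appendices

\section{Comparison with Brownian Motion}\label{app:crossing}

We prove Observation~\ref{obs:crossing}, dropping the indices $j,k$. We use two classical results~\cite{lt}.
\begin{itemize}
\item \emph{Slepian's inequality.} If centered Gaussian vectors $(X_i)$ and $(Y_i)$ have equal variances and $\mathbb E[X_iX_l]\ge\mathbb E[Y_iY_l]$ for all $i,l$, then $P(\max X_i>y)\le P(\max Y_i>y)$ for all $y$.
\item \emph{Gaussian isoperimetry.} If a Borel set has standard Gaussian measure at least $1-Q(z)$, then its Minkowski sum with the Euclidean ball of radius $u\ge0$ has measure at least $1-Q(z+u)$.
\end{itemize}
By taking limits, Slepian's inequality extends to continuous processes on compact sets, and to non-strict inequalities inside the probabilities.

By \eqref{eq:nested}, the process $X_s=D(s)Z(s)$ satisfies
\[
\mathbb E[X_sX_t]\ge\min\{D(s)^2,D(t)^2\},
\]
with equality when $s=t$. The right side is the covariance of $W(D(s)^2)$, where $W$ is a standard Brownian motion. For $c,y>0$ and $q>1$, Slepian's inequality and the reflection principle give
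\begin{multline*}
P\big(\exists s:\ c\le D(s)\le qc,\ Z(s)\ge y\big)\\
\le P\Big(\max_{t\le q^2c^2}W(t)\ge yc\Big)=2Q(y/q)\le e^{-y^2/(2q^2)}.
\end{multline*}
For $y\ge1$, split $[c,ec]$ into $m=\lceil y^2\rceil\le2y^2$ intervals of ratio $q=e^{1/m}$. Since $y^2/q^2\ge y^2(1-2/m)\ge y^2-2$, a union bound gives
\begin{equation}\label{eq:block}
P\big(\exists s:\ c\le D(s)\le ec,\ Z(s)\ge y\big)\le6y^2e^{-y^2/2}.
\end{equation}

Cover the range $D(s)\ge a+r$ by the blocks $[ae^n,ae^{n+1}]$, $n\ge0$. Within this range, $D(s)-a\ge r$ on block $0$, and $D(s)-a\ge a(e^n-1)\ge re^{n-1}$ on block $n\ge1$. Writing $\beta_n=\beta(re^n)\ge\sqrt{r^2+2}$, we obtain from \eqref{eq:block}
\begin{align*}
P(F(a)\ge\xi)&\le12\sum_{n\ge0}(\beta_n+\xi)^2e^{-(\beta_n+\xi)^2/2}\\
&\le24\,e^{-\xi\sqrt{r^2+2}}\sum_{n\ge0}\beta_n^2e^{-\beta_n^2/2}.
\end{align*}
The second step uses $(\beta_n+\xi)^2\le2\beta_n^2(1+\xi^2/2)\le2\beta_n^2e^{\xi^2/2}$.

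Let $y_n=\log(re^n+16)\ge\max\{e,n+\log r\}$, so that $\ell(re^n)=\log y_n$. Since $\beta^2\le(r^2+8)\ell$,
\[
\beta_n^2e^{-\beta_n^2/2}\le\frac{(r^2+8)e^{-r^2/2}}{y_n\log^2y_n}.
\]
At most $5+\log^+(1/r)$ indices have $n+\log r<4$, and each contributes at most $1/e$ to $\sum_n1/(y_n\log^2y_n)$. The other indices contribute at most $\int_3^\infty dy/(y\log^2y)<1$ in total. The sum is thus at most $3+\log^+(1/r)$. Using $e^{-r^2/2}\le\sqrt{2\pi}(1+r)Q(r)$ and $24\sqrt{2\pi}<61$, we conclude that
\[
P(F(a)\ge\xi)\le Ke^{-\xi\sqrt{r^2+2}}Q(r)=\frac{\delta}{M-1}Q(r).
\]

Write the right side as $Q(z)$, where $z\ge r$. Unless its index set is empty, in which case there is nothing to prove, $F(a)$ is a $1$-Lipschitz function of $\bN/\sigma$. Isoperimetry applied to $\{F(a)<\xi\}$ gives $P(F(a)\ge\xi+u)\le Q(z+u)$. Finally, $Q(z+u)/Q(z)\le Q(r+u)/Q(r)$ because $\phi/Q$ is increasing. This proves the observation.

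\section{Necessity of the Iterated Logarithm}\label{app:lil}

We prove Proposition~\ref{prop:lil}. Let $n$ be a large integer, depending only on $r$, $\alpha$ and $A$. Set $\sigma=1$, $\epsilon=n$ and $\bmu_1=\mathbf 0$. Let $\bmu_0$ consist of one coordinate equal to $2n+2r$, called block $0$, followed by blocks $l=1,\dots,n$. Block $l$ has $n^{2l}$ coordinates, each equal to $2n-l+1$. Only block $0$ survives $g_{2\epsilon}$, so $r_*=r$.

Let $\bu_l$ be the unit vector that is positive and constant on block $l$ and zero elsewhere. For $i=1,\dots,n$, put $\kappa_i=n-i$ and
\[
\bv_i=g_{\epsilon+\kappa_i}(\bmu_0)=(2r+i)\bu_0+\sum_{l=1}^i(i-l+1)n^l\bu_l.
\]
Then $\|n^{-i}\bv_i-\bu_i\|=O(1/n)$, uniformly in $i$. Write $D_i=\|\bv_i\|$ and $Z_i=\bv_i^T\bN/D_i$. Each $Z_i-\bu_i^T\bN$ has variance $O(n^{-2})$. By Chebyshev's inequality and a union bound, $\max_i|Z_i-\bu_i^T\bN|\to0$ in probability. The variables $\bu_i^T\bN$ are independent standard Gaussians, and $nQ(\sqrt{2\log n}-1/8)\to\infty$. Therefore, with $b=\sqrt{2\log n}-1/4$,
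\begin{equation}\label{eq:max}
P\big(\max_iZ_i\ge b\big)\to1.
\end{equation}

Let $\bq=n\mathbf 1\in\bmu_1+\epsilon\cB$. Each coordinate $x$ of $\bmu_0$ exceeds $n$, and the corresponding coordinate of $\bq+\bv_i-\bmu_0$ is $\max\{n-x,-\kappa_i\}\in[-\kappa_i,0]$. Hence $\bq+\bv_i\in\bmu_0+\kappa_i\cB$ for every $i$.

Now take a classifier with $R^{\agn}(\epsilon)\le\alpha$. One of its two class errors is at most $\alpha$. Since $\bx\mapsto\bmu_0-\bx$ exchanges the classes, we may assume that $P_1^{\agn}(\epsilon)\le\alpha$. The event $G=\{\hat\cH(\bq+\bN)=1\}$ then has probability at least $1-\alpha$. By \eqref{eq:max}, some $i$ satisfies $P(G\cap\{Z_i\ge b\})\ge(1-\alpha)/(2n)$. Changing the mean from $\bq$ to $\bq+\bv_i$ gives
\[
P_0^{\agn}(\kappa_i)\ge\mathbb E\big[\mathbf 1_Ge^{D_iZ_i-D_i^2/2}\big]\ge\frac{1-\alpha}{2n}e^{-(D_i-b)^2/2}.
\]
For large $n$ we have $D_i-b\ge n/2$, so
\[
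2Q(D_i-b+\tfrac14)\le e^{-n/8}e^{-(D_i-b)^2/2}\le P_0^{\agn}(\kappa_i).
\]
Thus $R^{\agn}(\kappa_i)\ge Q(D_i-\sqrt{2\log n}+1/2)$. Finally, $\rho^*(\kappa_i)=D_i-r$ lies in $[n/2,2n^n]$. For large $n$ it is therefore at least $A$, and $\sqrt{2\log\log\rho^*(\kappa_i)}\le\sqrt{2\log n}+1/2$. The proposition follows.

\section{Asymptotics of the Original GLRT}\label{app:glrt}

We prove Observation~\ref{obs:glrt}. Coordinates with $\mu_i=0$ affect neither rule, so after changing signs we may assume that all $\mu_i>0$. Let $\bu=g_\epsilon(\bmu)$, so that $r_*=\|\bu\|/\sigma$. The costs $C_0$ and $C_1$ are the squared distances to $\mathcal K_0=\bmu+\epsilon\cB$ and $\mathcal K_1=-\bmu+\epsilon\cB$. The unique point of smallest norm in $\mathcal K_0-\mathcal K_1$ is $2\bu$. The equality case of the triangle inequality then gives the following fact.
\begin{itemize}
\item[($*$)] If $\bx$ is within distance $\|\bu\|$ of both $\bp\in\mathcal K_0$ and $\bq\in\mathcal K_1$, then $\bp-\bx=\bx-\bq=\bu$.
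\end{itemize}
By symmetry we condition on $\cH_0$.

(a) By~\cite[Proposition~2]{puranik} and its proof, the attack $-\epsilon\mathbf 1$ minimizes $C_1-C_0$ for every noise realization $\bn$. Let $\mathcal E$ be the closed set of $\bn$ for which $C_1\le C_0$ at $\bx=\bmu-\epsilon\mathbf 1+\bn$. In a neighborhood $U$ of $\bn=-\bu$, direct substitution gives
\begin{equation}\label{eq:local}
C_1-C_0=4\|\bu\|^2+4\bu^T\bn-\sum_{i\text{ weak}}\min(n_i,0)^2.
\end{equation}
In particular, ties within $U$ have probability zero. Let $\mathcal E'$ be the set of all $\bn$ for which the right side of \eqref{eq:local} is nonpositive.

In each of $\mathcal E$ and $\mathcal E'$, the only point with $\|\bn\|\le\|\bu\|$ is $-\bu$. For $\mathcal E$, this follows from ($*$) and $C_1\le C_0\le\|\bn\|^2$. For $\mathcal E'$, let $\bn'$ be $\bn$ with its weak coordinates set to zero. Then $\|\bn'+2\bu\|\le\|\bn\|\le\|\bu\|$ and $\|\bn'\|\le\|\bu\|$, which force $\bn'=-\bu$ and hence $\bn=-\bu$.

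By compactness there is $c>0$ such that, outside $U$, both sets lie in $\{\|\bn\|\ge(1+c)\|\bu\|\}$. This region has probability $o(Q(r_*))$ as $\sigma\to0$. Put $Y=\sum_{i\text{ weak}}\min(N_i/\sigma,0)^2$, which is independent of $\bu^T\bN$. Computing the probability of $\mathcal E'$ by conditioning on $Y$, we find
\[
\frac{R(\epsilon)}{Q(r_*)}=\mathbb E\Big[\frac{Q(r_*-Y/(4r_*))}{Q(r_*)}\Big]+o(1).
\]
The law of $Y$ does not depend on $\sigma$, and the ratio inside the expectation tends to $e^{Y/4}$. Since $\phi/Q\le1+r_*$ on $(-\infty,r_*]$, for $r_*\ge3$ the ratio is at most $e^{Y/3}$, which is integrable. By dominated convergence, the limit is $\mathbb E[e^{Y/4}]=(\frac12+\frac{\sqrt2}2)^m$.

(b) The function $H(x)=\mathbb E[g_\epsilon(x+N_1)^2]$ is even and strictly convex. Under the attack $-\epsilon\mathbf 1$, the law of large numbers shows that $(C_1-C_0)/d$ converges in probability to
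\[
pH(2\mu_{\rm s}-\epsilon)+(1-p)H(2\mu_{\rm w}-\epsilon)-H(\epsilon).
\]
This is negative for small $p$, because $|2\mu_{\rm w}-\epsilon|<\epsilon$. On the other hand, $r_*=\sqrt{pd}\,(\mu_{\rm s}-\epsilon)/\sigma\to\infty$.

(c) Let $\bp\in\bmu+\kappa\cB$ and $\bq\in\mathcal K_1$ be a closest pair, let $\bw=\bw_{01}(\epsilon+\kappa)$, and set $\bx=\bq+\|\bu\|\bw$. Then $\|\bp-\bx\|=\sigma\rho^*(\kappa)$ and $C_1\le\|\bu\|^2$ at $\bx$. By assumption $\bx-\bq\ne\bu$, so ($*$) gives $C_0>\|\bu\|^2$ at $\bx$. Moreover, $\bu^T\bq\le-\|\bu\|^2$ and $\bu^T\bw<\|\bu\|$, so $\bu^T\bx<0$. Both rules therefore decide $\cH_1$ on a neighborhood of $\bx$ that does not depend on $\sigma$. For some $c\in(0,1)$, this neighborhood contains a fixed ball lying within distance $(1-c)\|\bp-\bx\|$ of $\bp$. Integrating the Gaussian density with mean $\bp$ over this ball gives $-\log R(\kappa)\le((1-c)^2+o(1))\rho^*(\kappa)^2/2$.

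\section{Lower Bound on the Multi-class Minimax Risk}\label{app:multi}

Rescale so that $\sigma=1$, and write $r=r_*$. Take any sequence of classifiers with $R(\epsilon)=O(Q(r))$. Let $E_j$ be the set of noise realizations for which some attack of budget $\epsilon$ causes an error under $\cH_j$. For $\bw\in\mathcal W$, define the disjoint cones
\[
V_\bw=\{\bn:(\bw'-\bw)^T\bn>0\ \text{ for all }\bw'\in\mathcal W\setminus\{\bw\}\},
\]
and put $\alpha_{j,\bw}=P(\bN\in E_j\cap V_\bw)/Q(r)$. These numbers are bounded, and $R(\epsilon)/Q(r)\ge\sum_{j,\bw}\pi_j\alpha_{j,\bw}$. It suffices to show that each limit point of $(\alpha_{j,\bw})$ satisfies the constraints of \eqref{eq:gamma}.

Fix a critical pair $(j,k)$ and let $\bw=\bw_{jk}$. Let $\bp,\bq$ be a closest pair for $\kappa=\lambda=\epsilon$, so that $\bp-\bq=2r\bw$. For every $\bz$, the observation $\bp+(\bz-r\bw)=\bq+(\bz+r\bw)$ cannot receive both labels $j$ and $k$. Hence
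\begin{equation}\label{eq:cover}
\bz-r\bw\in E_j\quad\text{or}\quad\bz+r\bw\in E_k.
\end{equation}
This is the translation coupling used for two classes in~\cite{bhagoji}. We restrict it to the cones, so that different directions are counted separately.

Write $\bz=(y/r)\bw+\bz'$ with $\bz'\perp\bw$. Let $\theta_r(y)$ be the probability, for $\bz'$ standard Gaussian on $\bw^\perp$, that both $\bz-r\bw\in V_\bw$ and $\bz+r\bw\in V_{-\bw}$. For $\bw'\in\mathcal W\setminus\{\bw\}$,
\[
(\bw'-\bw)^T(\bz-r\bw)=\bw'^T\bz'+(r-y/r)(1-\bw'^T\bw).
\]
The first term has variance at most one, and the second tends to infinity for fixed $y$. The condition involving $V_{-\bw}$ is handled in the same way, so $\theta_r(y)\to1$.

Since $\phi(y/r\mp r)=\phi(r)e^{\pm y-y^2/(2r^2)}$, relation \eqref{eq:cover} implies, for every $t>0$,
\begin{multline*}
t\,\alpha_{j,\bw}+t^{-1}\alpha_{k,-\bw}\\
\ge\frac{\phi(r)}{rQ(r)}\int_{\mathbb R}\min\{te^y,t^{-1}e^{-y}\}\,e^{-y^2/(2r^2)}\theta_r(y)\,dy.
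\end{multline*}
By Fatou's lemma, the right side has lower limit at least $\int e^{-|y+\log t|}dy=2$. Every limit point thus satisfies $t\alpha_{j,\bw}+t^{-1}\alpha_{k,-\bw}\ge2$ for all $t>0$. Taking the infimum over $t$ gives $\alpha_{j,\bw}\alpha_{k,-\bw}\ge1$, as required.

\end{document}
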